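# Which Fourier Properties Can Be Audited? The Query Complexity of Pairwise Properties of Black-box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several properties of a black-box classifier, including its robustness, are weighted sums of its squared Fourier coefficients. Such sums can be estimated from pairs of predictions without reconstructing the model. We determine for which weights this can be done with few queries. Up to a constant change in accuracy, the query complexity lies between the $2/3$ power and the square of the approximate spectral norm of the weights. The characterization extends to all bounded quadratic properties, and for that class both exponents are optimal.

We also obtain two sharp rates. First, every bounded quadratic property on $N$ inputs can be estimated to constant accuracy with $O(\sqrt{N/\log N})$ queries. This improves the known $O(\sqrt N)$ classical simulation of one-query quantum algorithms and matches the lower bound for Forrelation. Second, estimating the Fourier weight at, or up to, level $d$ takes $e^{(\pi/2+o(1))d}$ queries when the error tends to zero subexponentially.

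## 1 Introduction

An auditor of a deployed Machine Learning (ML) model often has access only to its predictions and pays for each one. Reconstructing the model may be far too expensive, so it matters which properties can be estimated directly.

Ajarra, Ghosh and Basu (2024) proposed a Fourier approach to this task. They write a property of a model $h$ as
$$\mu_g(h)=\sum_S g(S)\,\hat h(S)^2,$$
and call $g$ its *characteristic function*. Each square is an average of products $h(x)h(y)$, which they estimate by crossing two batches of queries. They apply this to robustness and fairness. We take the same representation as our starting point and ask what it costs to audit an arbitrary $g$.

**Example 1.** A lender states that its classifier is explained by interactions among at most $d$ features. The smallest mean squared error of a degree-$d$ surrogate is $1-W^{\le d}(h)$, where $W^{\le d}(h)=\sum_{|S|\le d}\hat h(S)^2$. Checking the statement is thus an audit with $g(S)=\mathbf 1[|S|\le d]$. Checking stability under random feature flips is an audit with $g(S)=\rho^{|S|}$. Both weights favour small sets. Yet the second audit takes $O(1/\epsilon^2)$ queries, while we show that the first takes about $4.81^d$.

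**Related Work: Estimating Fourier Weights.** Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) estimate the weight of a bucket of coefficients. Matulef et al. (2010) and Saunshi et al. (2023) estimate the weight at level one from correlated pairs.

The same quantities occur in quantum computing, because $\mu_g(h)$ is the mean of $g$ on a quantum Fourier sample. Van den Nest (2011) showed that such computations can be simulated classically when the post-processing function has a sparse Fourier expansion. More generally, the acceptance probability of a one-query quantum algorithm on $N$ bits can be estimated with $O(\sqrt N)$ classical queries (Aaronson and Ambainis, 2018; Aaronson et al., 2016; Bravyi et al., 2021). For the Forrelation problem, Aaronson and Ambainis proved a lower bound of $\Omega(\sqrt N/\log N)$, and Bansal and Sinha (2021) obtained $\Omega(\sqrt{N/\log N})$. Related lower bounds are due to Raz and Tal (2019), Tal (2020) and Sherstov et al. (2021).

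To our knowledge, this literature leaves three gaps. (1) **No converse:** it gives sufficient conditions for cheap estimation and particular hard examples, but no criterion that covers every $g$. (2) **No sharp worst case:** the general upper and lower bounds differ by $\sqrt{\log N}$. (3) **No sharp rate for Fourier levels:** the exponential rate in Example 1 is not known. This leads to our question: *Which weighted sums of squared Fourier coefficients can be estimated with few black-box queries, and at what cost?*

**Contributions.**

- *Formalism.* We attach to each quadratic property a linear program whose value $L$ we call its pair weight. For $\mu_g$, it is the approximate spectral norm of $g$ up to an additive constant (Section 3).
- *Algorithm.* We give an adaptive auditor that estimates every bounded quadratic property with $O(\epsilon^{-1}\sqrt{N/\log N})$ queries. The dependence on $N$ is optimal, and no non-adaptive auditor attains it (Theorems 1 and 4).
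- *Theoretical Sample Complexity.* Every such property requires $\Omega(\max\{L^{2/3},L/\sqrt{\log N}\})$ queries, and $O(L^2)$ suffice. None of these exponents can be improved (Theorems 2 and 4).
- *Fourier Levels.* The exponential rate in Example 1 is $\pi/2$ (Theorem 5).

## 2 Background

**Notations.** A model is a function $h:\mathcal X\to\{-1,1\}$ on a set of size $N\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, the operator norm of a matrix, and the total variation norm of a measure. The entrywise product is $\circ$, and $M_a$ is row $a$ of the matrix $M$.

**Properties of ML Models.**

**Definition 1 (Pairwise property).** A pairwise property is a function
$$\mu(h)=a_0+\sum_{x\ne y}A_{xy}h(x)h(y),$$
where $A$ is real and symmetric with zero diagonal, and $|\mu(h)|\le1$ for every model $h$.

The probability that a prediction changes under a given perturbation is pairwise. So is the square of statistical parity. By Parseval's identity, $\mu_g$ is pairwise whenever $|g|\le1$, for any known input distribution and any orthonormal basis for it.

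**Definition 2 (Query complexity).** $R_\epsilon(\mu)$ is the least $q$ for which a randomized algorithm, making at most $q$ adaptive queries to $h$, outputs $\hat\mu$ with $\mathbb P(|\hat\mu-\mu(h)|\le\epsilon)\ge2/3$ for every $h$. The algorithm knows $\mu$, and only queries are counted.

**A Primer on Fourier Analysis.** On $\mathcal X=\{-1,1\}^n$ with the uniform distribution, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat h(S)=\mathbb E[h\chi_S]$. From now on $\mu_g$ refers to this basis, and $|g|\le1$.

The characteristic function has its own expansion $g(S)=\sum_z\check g(z)\chi_S(z)$, where $\check g(z)=\mathbb E_S[g(S)\chi_S(z)]$. Its *spectral norm* and *approximate spectral norm* are
$$\|g\|_{\mathrm A}=\sum_z|\check g(z)|,\qquad \|g\|_{\mathrm A,\epsilon}=\min\{\|\tilde g\|_{\mathrm A}:\|\tilde g-g\|_\infty\le\epsilon\}.$$
With $xz$ denoting the coordinatewise product,
$$\mu_g(h)=\sum_z\check g(z)\,\mathbb E_x[h(x)h(xz)].\tag{2.1}$$

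## 3 Tilted Pair Auditor

We first measure the cost of sampling independent pairs and express it in Fourier terms. We then present an auditor that combines each new query with a whole batch of earlier ones.

### 3.1 The Cost of Sampling Pairs

**Definition 3 (Pair weight).** $L_\epsilon(\mu)$ is the minimum of $\sum_{x\ne y}|B_{xy}|$ over all real $b_0$ and $B$ such that
$$\Big|b_0+\sum_{x\ne y}B_{xy}h(x)h(y)-\mu(h)\Big|\le\epsilon\quad\text{for every model }h.$$

The following sampling bound is standard.

**Proposition 1.** $R_\epsilon(\mu)\le2\lceil12L_{\epsilon/2}(\mu)^2/\epsilon^2\rceil$, with non-adaptive queries.

### 3.2 Pair Weight with Fourier Expansion

**Proposition 2.** For $0\le\epsilon\le1$, we have $L_\epsilon(\mu_g)\le\|g\|_{\mathrm A,\epsilon}\le L_\epsilon(\mu_g)+2$.

Both propositions are proved in Appendix A.

### 3.3 Algorithm: Tilted Pair Auditor (TPA)

After duplicating inputs and rescaling by a constant (Appendix B), it suffices to estimate
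$$Q=\frac1Nh^\top Mh=\frac1N\sum_ah_az_a,\qquad z=Mh,$$
where $M$ is a known symmetric matrix with $\|M\|\le1$.

**Algorithm 1: TPA**

1. **Input:** $M$, $\epsilon$, and query access to $h$. Set
$$\ell=\ln N,\quad q=\lceil\epsilon^{-1}\sqrt{N/\ell}\,\rceil,\quad p=q/N,\quad\lambda=10^{-4}\ell,\quad\theta=\sqrt{\lambda/p},\quad s=p\theta.$$
2. **Screen.** Query $\lceil16\ell\rceil$ groups of $\lceil q/\ell\rceil$ independent uniform indices $j$. For each $a$, let $\tilde z_a$ be the median of the group averages of $NM_{aj}h_j$. Keep $\mathcal K=\{a:|\tilde z_a|\le4\sqrt{\ell/p}\}$.
3. **First batch.** Draw independent $k_j\sim\mathrm{Poisson}(p)$. Abort if $\sum_jk_j>2q$. Otherwise query each $j$ with $k_j>0$.
4. **Tilt.** Let $P_{aj}=|M_{aj}|\mathbf 1[|M_{aj}|>1/\theta]$. For $a\in\mathcal K$, compute
$$w_a^\pm=e^{-s\sum_jP_{aj}}\prod_{j:k_j>0}(1+\theta P_{aj}\pm\theta M_{aj}h_j)^{k_j}.$$
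Put $Z=\frac1{2N}\sum_{a\in\mathcal K}|w_a^+-w_a^-|$. If $Z=0$, return $0$.
5. **Second batch.** Query $\lceil4000/(s\epsilon)^2\rceil$ independent indices $a\in\mathcal K$, drawn with probabilities proportional to $|w_a^+-w_a^-|$.
6. **Return** the average of $(Z/s)\,\mathrm{sign}(w_a^+-w_a^-)\,h_a$ over the second batch.

**Algorithmic Insights.** Crossing two uniform batches gives the rate $\sqrt N$. TPA instead draws the second batch from rows that are unusually well aligned with the answers to the first. Among $N$ rows, alignments of order $\sqrt{\log N}$ standard deviations are available.

Selecting rows in this way could introduce a bias that depends on $h$. The product weights control it, since their means are exactly $e^{\pm sz_a}$ for every $h$. The matrix $P$ keeps the weights nonnegative, and screening removes rows whose weights could be too large.

## 4 Theoretical Analysis

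**Upper Bounds on Sample Complexity.**

**Theorem 1 (Upper bound for all properties).** There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$ and all $N\ge N_0(\epsilon)$, every pairwise property on $N$ inputs satisfies
$$R_\epsilon(\mu)\le\frac C\epsilon\sqrt{\frac N{\log N}}.$$

The proof is in Appendix B.

The acceptance probability of a one-query quantum algorithm is a polynomial $f$ of degree at most two with values in $[0,1]$ (Beals et al., 2001). With one extra input $*$, the function $f(h(*)h(1),\dots,h(*)h(N))$ is pairwise. Hence *every promise problem that one quantum query solves with constant advantage has randomized query complexity $O(\sqrt{N/\log N})$*. This includes Forrelation and matches the lower bound of Bansal and Sinha (2021).

**Lower Bounds on Sample Complexity.**

**Theorem 2 (Lower bound for each property).** There is an absolute constant $c>0$ with the following property. Let $\mu$ be pairwise, let $0<\epsilon\le1/30$, and put $L=L_{14\epsilon}(\mu)$. Then
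$$R_\epsilon(\mu)\ge\frac c{\log(1/\epsilon)}\max\Big\{L^{2/3},\frac L{\sqrt{\log N}}\Big\}.$$
Non-adaptive auditors need at least $cL/\log(1/\epsilon)$ queries.

*Proof Sketch.* Duality gives two distributions on models that disagree on $\mu$ but have almost the same pair correlations. Their higher correlations may still tell them apart. We therefore replace them by signs of Gaussian vectors, using the construction of Krivine (1979) to preserve the gap in $\mu$. Gaussian interpolation and a martingale estimate then bound the advantage of any auditor. Appendix C gives the full proof.

The last step follows the Forrelation literature. Interpolation is used by Bansal and Sinha (2021), and our martingale estimate is a Gaussian form of the level-two bound for decision trees (Tal, 2020; Sherstov et al., 2021). The exponent $2/3$, and the use of queries aligned with earlier answers, appear in the study of Gaussian distinguishing by Aaronson and Ambainis (2018). What is new in Theorem 2 is a hard instance for *every* property of large pair weight.

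Propositions 1 and 2 and Theorem 2 answer our question.

**Corollary 3 (Auditable Fourier properties).** For fixed $0<\epsilon\le1/30$, uniformly in $n$ and $g$,
$$\Omega\big(\|g\|_{\mathrm A,14\epsilon}^{2/3}\big)\le1+R_\epsilon(\mu_g)\le O\big(1+\|g\|_{\mathrm A,\epsilon/2}^2\big).$$
In particular, a family $\mu_{g_n}$ can be audited with $\mathrm{poly}(n)$ queries at every fixed accuracy if and only if $\|g_n\|_{\mathrm A,\epsilon}\le\mathrm{poly}(n)$ for every fixed $\epsilon>0$.

**Optimality of the Bounds.**

**Theorem 4 (Optimality).** Fix $0<\epsilon\le1/30$.

(a) There are pairwise properties with $L_{14\epsilon}\to\infty$ and $R_\epsilon=O(L_{14\epsilon}^{2/3})$.

(b) There are pairwise properties with $L_0\to\infty$ and $R_\epsilon=\Omega(L_0^2/\log^2L_0)$.

(c) For $g(S)=(-1)^{\binom{|S|}2}$, we have $L_{14\epsilon}(\mu_g)=\Theta(2^{n/2})$ and $R_\epsilon(\mu_g)=\Theta(\sqrt{2^n/n})$. Non-adaptive auditors need $\Omega(2^{n/2})$ queries.

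The proof is in Appendix D.

## 5 Auditing Fourier Levels

We return to Example 1. Let $W^{=d}(h)=\sum_{|S|=d}\hat h(S)^2$, with $d\ge1$.

**Theorem 5 (Fourier levels).** Let $\mu$ be $W^{=d}$ or $W^{\le d}$.

(a) For every $n$ and $0<\epsilon\le1/2$, with $\ell=\ln(2d/\epsilon)$,
$$R_\epsilon(\mu)\le\exp\Big(\frac\pi2d+O(\sqrt{d\ell}+\ell)\Big).$$

(b) For fixed $0<\epsilon\le1/200$ and $n\ge d^3$, as $d\to\infty$,
$$R_\epsilon(\mu)\ge\exp\Big(\Big(\frac\pi2\cos(200\epsilon)-o(1)\Big)d\Big).$$

Consequently, if $n\ge d^3$, $\epsilon\to0$ and $\log(1/\epsilon)=o(d)$, then $R_\epsilon(\mu)=e^{(\pi/2+o(1))d}$.

*Proof Sketch.* A signed mixture of noise operators of total mass about $e^{\pi r/2}$ isolates level $r$. Proposition 1 would therefore use about $e^{\pi d}$ queries. To halve the exponent, we use two batches around a common input. Each batch perturbs its own random half of the features and only needs to isolate levels up to about $d/2$. For the lower bound, we construct a power series that is exponentially small on $[-1,1]$ but has a large $d$-th coefficient, and apply Theorem 2. Appendix E gives the full proof.

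Similar complex-analytic extremal problems arise in population recovery (Polyanskiy et al., 2017; De et al., 2020).

## 6 Conclusion and Future Work

The approximate spectral norm of the characteristic function determines the cost of a Fourier audit, up to a polynomial and a constant change in accuracy. The largest possible cost is $\Theta(\sqrt{2^n/n})$, and Fourier levels have exponential rate $\pi/2$. These results are asymptotic, and we have not optimized constants or running times.

The examples in Theorem 4(a) and (b) are not of the form $\mu_g$. We leave open whether $\mathrm{poly}(n,1/\epsilon)\,(1+\|g\|_{\mathrm A,\epsilon/2})$ queries always suffice for $\mu_g$. It would also be interesting to extend TPA to properties of higher degree.

## Appendix A. Pair Weight: Proofs of Section 3

**Proof of Proposition 1.** Take $b_0,B$ attaining $L=L_{\epsilon/2}(\mu)$. If $L=0$, output $b_0$. Otherwise draw $(x,y)$ with probability $|B_{xy}|/L$. The variable $b_0+L\,\mathrm{sign}(B_{xy})h(x)h(y)$ has bias at most $\epsilon/2$ and variance at most $L^2$. Average $\lceil12L^2/\epsilon^2\rceil$ copies and apply Chebyshev's inequality. ∎

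**Proof of Proposition 2.** If $\|\tilde g-g\|_\infty\le\epsilon$, then $|\mu_{\tilde g}-\mu_g|\le\epsilon$ by Parseval's identity. Applying (2.1) to $\tilde g$ gives the first inequality.

For the second, take $b_0,B$ attaining $L_\epsilon(\mu_g)$. Evaluating at $h=\chi_S$ shows that $\tilde g(S)=b_0+\sum_{x\ne y}B_{xy}\chi_S(xy)$ is within $\epsilon$ of $g(S)$. Averaging over all models shows that $|b_0|\le1+\epsilon$. Thus $\|\tilde g\|_{\mathrm A}\le L_\epsilon(\mu_g)+2$. ∎

## Appendix B. Upper Bound on Sample Complexity: Proof of Theorem 1

We use Grothendieck's theorem in its factorization form (see Pisier, 2012). If a real matrix satisfies $|u^\top Av|\le1$ for all $u,v\in[-1,1]^N$, then there are probability vectors $\alpha,\beta$ such that, for all real $u,v$,
$$|u^\top Av|\le2\Big(\sum_x\alpha_xu_x^2\Big)^{1/2}\Big(\sum_x\beta_xv_x^2\Big)^{1/2}.$$

**Step 0: Reduction to bounded operator norm.** This step is the variable splitting of Aaronson and Ambainis (2018) and Aaronson et al. (2016). By multilinearity, $|\mu|\le1$ on $[-1,1]^N$. For $u,v$ in this cube,
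$$|u^\top Av|=\big|\mu(\tfrac{u+v}2)-\mu(\tfrac{u-v}2)\big|\le2.$$
So the factorization holds for $A$ with constant $4$.

Make $n_x=1+\lfloor N(\alpha_x+\beta_x)\rfloor$ copies of each input $x$. Their total number $N'$ lies in $[N,3N]$, and $\alpha_x,\beta_x\le3n_x/N'$. For copies $a$ of $x$ and $b$ of $y$, set $M_{ab}=N'A_{xy}/(12n_xn_y)$. If $\bar u_x$ is the average of $u\in\mathbb R^{N'}$ over the copies of $x$, then $\sum_x\alpha_x\bar u_x^2\le3\|u\|^2/N'$, and likewise for $\beta$. Hence
$$|u^\top Mv|=\tfrac{N'}{12}|\bar u^\top A\bar v|\le\|u\|\|v\|.$$
Extending $h$ to the copies gives $\mu(h)=a_0+12h^\top Mh/N'$.

It therefore suffices to show that TPA estimates $Q$ within $\epsilon$ using $O(q)$ queries. We fix $\epsilon$ and let $N\to\infty$, so that $p=N^{-1/2+o(1)}$ and $s=N^{-1/4+o(1)}$. All estimates are uniform in $M$ and $h$. Note that $\|z\|^2\le N$ and $\|M_a\|\le1$.

**Step 1: Screening.** For uniform $j$, the variable $NM_{aj}h_j$ has mean $z_a$ and variance at most $N$. Each group average thus has variance at most $\ell/p$. It is within $\Delta=2\sqrt{\ell/p}$ of $z_a$ with probability at least $3/4$. By Hoeffding's inequality, $|\tilde z_a-z_a|>\Delta$ with probability at most $N^{-2}$.

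Condition on a screening outcome in which this happens for no $a$. Such outcomes have total probability at least $1-1/N$. Kept rows have $|z_a|\le3\Delta$, and the others have $|z_a|>\Delta$. Since $3s\Delta=0.06\,\ell$,
$$e^{s|z_a|}\le N^{0.06}\quad(a\in\mathcal K),\qquad\frac1N\sum_{a\notin\mathcal K}|z_a|\le\frac1\Delta=o(1).\tag{B.1}$$

**Step 2: Means of the weights.** We analyze the algorithm without the abort, which has probability $o(1)$. For $v\in\mathbb R^N$, define
$$\mathcal E(v)=e^{-s\sum_jv_j}\prod_j(1+\theta v_j)^{k_j}.$$
The identity $\mathbb E\,t^{k_j}=e^{p(t-1)}$ gives
$$\mathbb E\,\mathcal E(v)=1,\qquad\mathbb E[\mathcal E(v)\mathcal E(v')]=e^{\lambda\langle v,v'\rangle}.\tag{B.2}$$
Put $U_{aj}=M_{aj}h_j$. Then $w_a^\pm=e^{\pm sz_a}\mathcal E(P_a\pm U_a)$, and $w_a^\pm\ge0$ by the definition of $P$. Let
$$\Psi=\frac1{2sN}\sum_{a\in\mathcal K}h_a(w_a^+-w_a^-),\qquad\text{so that}\qquad\mathbb E\Psi=\frac1{sN}\sum_{a\in\mathcal K}h_a\sinh(sz_a).$$
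Both $|\sinh u-u|$ and $\cosh u-1$ are at most $u^2e^{|u|}$. Together with (B.1), this yields
$$|\mathbb E\Psi-Q|\le sN^{0.06}+o(1)=o(1),\qquad\mathbb EZ\le\frac1N\sum_{a\in\mathcal K}\cosh(sz_a)\le1+o(1).\tag{B.3}$$

**Step 3: Variance of $\Psi$.** Expanding the exponential in (B.2) gives
$$\operatorname{Var}\Psi=\frac1{s^2N^2}\sum_{k\ge1}\frac{\lambda^k}{k!}\|T_k\|^2,$$
where
$$T_k=\sum_{a\in\mathcal K}\frac{h_a}2\Big(e^{sz_a}(P_a+U_a)^{\otimes k}-e^{-sz_a}(P_a-U_a)^{\otimes k}\Big).$$

If matrices $V^1,\dots,V^k$ have rows of norm at most one, then for every $i$ and every vector $c$,
$$\Big\|\sum_ac_aV_a^1\otimes\dots\otimes V_a^k\Big\|\le\|V^i\|\,\|c\|.\tag{B.4}$$
Indeed, flattening along factor $i$ gives the matrix $(V^i)^\top C$, where row $a$ of $C$ is $c_a\bigotimes_{l\ne i}V_a^l$. The Frobenius norm of $C$ is at most $\|c\|$.

The rows of $U$ and $P$ have norm at most one, and $\|U\|\le1$. Also $\|P\|\le\theta$, because $P$ is symmetric and nonnegative with row sums at most $\theta\sum_jM_{aj}^2\le\theta$.

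Expand $T_k$ into $2^k$ words in $P$ and $U$. The coefficients of a word are $h_a\cosh(sz_a)$ if it has an odd number of $U$'s, and $h_a\sinh(sz_a)$ otherwise. By (B.1) and (B.4), a word containing $U$ has norm at most $N^{0.56}$. For the word containing only $P$, use $|\sinh u|\le|u|e^{|u|}$. Its norm is at most $\theta sN^{0.06}\|z\|\le\lambda N^{0.56}$. Therefore
$$\operatorname{Var}\Psi\le\frac{(1+\lambda)^2N^{1.12}e^{4\lambda}}{s^2N^2}=N^{-0.3796+o(1)}.$$
With (B.3), this shows that $|\Psi-Q|\le\epsilon/2$ with probability $1-o(1)$.

**Step 4: Conclusion.** By Markov's inequality, $Z\le10$ with probability at least $0.9-o(1)$. Given such a first batch, the terms averaged in Line 6 are independent, have mean $\Psi$, and are bounded by $10/s$. Their average is within $\epsilon/2$ of $\Psi$ with probability at least $0.9$. If $Z=0$, the output equals $\Psi=0$.

So TPA succeeds with probability at least $0.8-o(1)$. Lines 2 and 3 use $O(q)$ queries. Line 5 does too, since $(s\epsilon)^{-2}=N/(q\lambda\epsilon^2)\le10^4q$. ∎

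## Appendix C. Lower Bound on Sample Complexity: Proof of Theorem 2

### C.1 Gaussian Models

Let $K$ be positive semidefinite with all diagonal entries $1/2$. Draw independent $G\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,I)$, and set $h=\mathrm{sign}(G+\xi/\sqrt2)$. Write $\mathbb E_K$ for expectation over this model. Sheppard's formula gives
$$\mathbb E_K[h(x)h(y)]=\tfrac2\pi\arcsin K_{xy}\qquad(x\ne y).\tag{C.1}$$

**Lemma 1.** Let $K^+,K^-$ be two such matrices, and let $B=K^+-K^-$. Let $T$ be a deterministic algorithm with output in $[-1,1]$ that makes exactly $q$ distinct queries. For $u\in\mathbb R^{\mathcal X}$, let $x_1,\dots,x_q$ be its queries on $\mathrm{sign}(u+\xi/\sqrt2)$, and put $S_t=\sum_{j<t}B_{x_jx_t}\xi_{x_j}$. Then
$$|\mathbb E_{K^+}T-\mathbb E_{K^-}T|\le2\sup_u\Big(\sum_{t=1}^q\mathbb E_\xi S_t^2\Big)^{1/2}.$$

*Proof.* Let $T_u(\xi)$ be the output, and let $\Phi(u)=\mathbb E_\xi T_u(\xi)$. This function is smooth with bounded derivatives, and $\partial_x\partial_y\Phi(u)=2\mathbb E[T_u\xi_x\xi_y]$ for $x\ne y$. With $G_r\sim\mathcal N(0,K^-+rB)$, Gaussian integration by parts gives
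$$\mathbb E_{K^+}T-\mathbb E_{K^-}T=\frac12\int_0^1\sum_{x,y}B_{xy}\,\mathbb E\,\partial_x\partial_y\Phi(G_r)\,dr.$$
Since $B$ has zero diagonal, the absolute value is at most $\sup_u|\mathbb E[T_u\,\xi^\top B\xi]|$.

At every stage, given the coordinates of $\xi$ queried so far, the remaining ones are independent standard Gaussians. Hence
$$\mathbb E[T_u\,\xi^\top B\xi]=2\,\mathbb E\Big[T_u\sum_tS_t\xi_{x_t}\Big].$$
The terms $S_t\xi_{x_t}$ are martingale differences with second moments $\mathbb ES_t^2$. Cauchy–Schwarz completes the proof. ∎

**Lemma 2.** In this setting, let $Z_1,\dots,Z_m$ each have the form $\sum_tc_t\xi_{x_t}$, where $c_t$ is determined before $\xi_{x_t}$ is revealed and $\sum_tc_t^2\le v$ always. Then $\mathbb E\max_iZ_i^2\le4v\ln(2m)$.

*Proof.* Assume $v>0$. The exponential martingale gives $\mathbb Ee^{rZ_i}\le e^{r^2v/2}$ for all real $r$. Averaging over $r\sim\mathcal N(0,1/(2v))$ gives $\mathbb Ee^{Z_i^2/(4v)}\le\sqrt2$. Sum over $i$ and apply Jensen's inequality. ∎

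### C.2 Proof of the Theorem

Assume $L>0$, since otherwise there is nothing to prove.

**Step 1: From an auditor to a distinguisher.** Take the median of $O(\log(1/\epsilon))$ runs of an optimal auditor and clip it to $[-1,1]$. The failure probability becomes at most $\epsilon/2$, so the bias is at most $2\epsilon$ on every model. For any $K^\pm$, we can therefore fix the random bits to obtain a deterministic $T$ with
$$\mathbb E_{K^+}T-\mathbb E_{K^-}T\ge\mathbb E_{K^+}\mu-\mathbb E_{K^-}\mu-4\epsilon.\tag{C.2}$$
After removing repeated queries and padding, $T$ makes exactly $q=O(R_\epsilon(\mu)\log(1/\epsilon))$ distinct queries. The same construction applied to a non-adaptive auditor gives a non-adaptive $T$.

**Step 2: A dual witness.** By linear programming duality, $L$ is the maximum of $\sum_h\sigma(h)\mu(h)-14\epsilon\|\sigma\|_1$ over real functions $\sigma$ on models, subject to
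$$\sum_h\sigma(h)=0,\qquad\Big|\sum_h\sigma(h)h(x)h(y)\Big|\le1\quad(x\ne y).$$
Multiply a maximizer by the number $\eta>0$ that makes $\|\sigma\|_1=1$. Let $\sigma_\pm$ be its positive and negative parts. Put $\Sigma^\pm=\sum_h\sigma_\pm(h)hh^\top$ and $D=\Sigma^+-\Sigma^-$. Then
$$|D_{xy}|\le\min(1,\eta),\qquad\sum_{x\ne y}A_{xy}D_{xy}=14\epsilon+\eta L.$$
A random bipartition separates each pair with probability $1/2$. So there is $\tau\in\{-1,1\}^{\mathcal X}$ with
$$\sum_{\tau_x\ne\tau_y}A_{xy}D_{xy}\ge\tfrac12(14\epsilon+\eta L).$$

**Step 3: Construction of the hard distributions.** Let $\kappa=\operatorname{arsinh}(1/2)=0.481\ldots$ and $\Gamma=\Sigma^++(\tau\tau^\top)\circ\Sigma^-$. The matrix $\Gamma$ is positive semidefinite with unit diagonal. Define
$$K^+=\sum_{k\ge0}\frac{\kappa^{2k+1}}{(2k+1)!}(\tau\tau^\top)^{\circ k}\circ\Gamma^{\circ(2k+1)},\qquad K^-=(\tau\tau^\top)\circ K^+.$$
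Both are positive semidefinite by the Schur product theorem, and both have diagonal $\sinh\kappa=1/2$. They agree when $\tau_x=\tau_y$. Otherwise $K^\pm_{xy}=\pm\sin(\kappa D_{xy})$. In particular $|B_{xy}|\le\eta$. By (C.1),
$$\mathbb E_{K^+}\mu-\mathbb E_{K^-}\mu=\frac{4\kappa}\pi\sum_{\tau_x\ne\tau_y}A_{xy}D_{xy}\ge0.3\,(14\epsilon+\eta L).$$
Thus the left side of (C.2) is at least $0.3\,\eta L$.

**Step 4: Bounding the advantage.** Since $|S_t|\le\eta\sum_{j<t}|\xi_{x_j}|$, we have $\mathbb ES_t^2\le\eta^2(t-1)^2$. Also $|S_t|\le\max_y|\sum_{j<t}B_{x_jy}\xi_{x_j}|$, so Lemma 2 gives $\mathbb ES_t^2\le4\eta^2(t-1)\ln(2N)$. By Lemma 1,
$$0.3\,L\le\sqrt2\,q\sqrt{\min\{q,4\ln(2N)\}}.$$
For non-adaptive queries, $\mathbb ES_t^2\le\eta^2(t-1)$, and hence $0.3\,L\le\sqrt2\,q$. ∎

## Appendix D. Optimality of the Bounds: Proof of Theorem 4

### D.1 The Exponent 2/3

Let $m$ be large and odd, and let $\mathcal X=[m]\sqcup\{-1,1\}^m$. A model consists of a vector $x\in\{-1,1\}^m$ and a Boolean function $f$ on the cube. Put
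$$\mu(x,f)=m^{-1/2}\sum_i\hat f(\{i\})x_i.$$
Cauchy–Schwarz gives $|\mu|\le1$.

**Step 1: Pair weight.** Consider the two distributions in which $x$ is uniform and $f(a)=\pm\mathrm{sign}\langle a,x\rangle$. By Khintchine's inequality, the means of $\mu$ differ by at least $\sqrt2$. Pair correlations agree within each part of $\mathcal X$. Across the parts they differ by at most $2/\sqrt m$, because the level-one coefficients of majority are at most $1/\sqrt m$. Thus $\sqrt2-1\le2L_{1/2}/\sqrt m$, and $L_{14\epsilon}\ge L_{1/2}\ge\sqrt m/5$.

**Step 2: The auditor.** Let $p=m^{-2/3}$ and $s=p\sqrt m=m^{-1/6}$. Include each index in a set $J$ independently with probability $p$, and query $x$ on $J$. Then repeatedly draw a uniform sign $b$, set $a_i=bx_i$ on $J$, draw the other $a_i$ uniformly, and record $bf(a)$.

Put $c_T=\hat f(T)\chi_T(x)$ for odd $|T|$, and $c_T=0$ otherwise. Given $J$, each record has mean $Y=\sum_{T\subseteq J}c_T$. Since $\sum_Tc_T^2\le1$,
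$$|\mathbb EY-s\mu|\le\Big(\sum_{k\ge3}\binom mkp^{2k}\Big)^{1/2}\le s^3.$$
Expanding $Y$ in the orthonormal basis for the law of $J$ and applying Cauchy–Schwarz gives
$$\begin{aligned}\operatorname{Var}Y&\le\sum_{V\ne\emptyset}p^{|V|}\Big(\sum_{T\supseteq V}c_Tp^{|T\setminus V|}\Big)^2\le(1+2p^2)^m\sum_{V\ne\emptyset}p^{|V|}\sum_{T\supseteq V}c_T^2\,2^{-|T\setminus V|}\\&=(1+2p^2)^m\sum_Tc_T^2\big((p+\tfrac12)^{|T|}-2^{-|T|}\big)=O(p).\end{aligned}$$
The last step uses $(p+\frac12)^k-2^{-k}\le kp(3/4)^{k-1}\le2p$ for $p\le1/4$.

The average of $k$ records, divided by $s$, therefore has mean squared error at most $O(m^{-1/3})+m^{1/3}/k$. Take $k=\lceil10m^{1/3}/\epsilon^2\rceil$, and abort if $|J|>10m^{1/3}$. The success probability is at least $0.8-o(1)$, so $R_\epsilon=O(m^{1/3})$. ∎

### D.2 The Exponent 2

Huang (2019) constructed a symmetric signing $M$ of the adjacency matrix of the $m$-cube with $M^2=mI$. Put $\mu(h)=h^\top Mh/(2^m\sqrt m)$. Then $|\mu|\le1$ and $L_0=\sqrt m$.

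Take $K^\pm=\frac12(I\pm M/\sqrt m)$. By (C.1), the two means of $\mu$ differ by at least $2/\pi$. The algorithm $T$ in (C.2) thus has advantage at least $1/2$.

Let $d_t$ be the number of neighbours of $x_t$ queried before it. Any $q$ vertices of the cube span at most $\frac12q\log_2q$ edges (Hart, 1976), so $\sum_td_t\le\frac12q\log_2q$.

For $j,k\in[q]$ and $i\in[m]$, let $y$ be the $i$-th neighbour of $x_j$. Define $Z_{j,i,k}=k^{-1/2}\sum_tM_{x_ty}\xi_{x_t}$. The sum runs over the first $k$ times $t\ge j$ at which $x_t$ is adjacent to $y$, or over all such times if there are fewer. Lemma 2 applies to these variables with $v=1$.

If $d_t>0$, take $j$ to be the first time a neighbour of $x_t$ was queried, $y=x_t$ and $k=d_t$. This shows that $mS_t^2\le d_t\max Z_{j,i,k}^2$, which also holds when $d_t=0$. By Lemma 1,
$$\frac12\le2\Big(\frac{2q\log_2q\,\ln(2q^2m)}m\Big)^{1/2}.$$
Hence $q=\Omega(m/\log^2m)$. ∎

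### D.3 The Worst Case

We have $g(S)=\operatorname{Re}((1-i)i^{|S|})$ and $|\mathbb E_S[i^{|S|}\chi_S(z)]|=2^{-n/2}$. So $|\check g(z)|\le\sqrt{2/N}$, and $\|g\|_{\mathrm A}\le\sqrt{2N}$. If $\|\tilde g-g\|_\infty\le1/2$, then
$$\tfrac12\le\mathbb E_S[g\tilde g]\le\sqrt{2/N}\,\|\tilde g\|_{\mathrm A}.$$
Proposition 2 gives $L_{14\epsilon}=\Theta(\sqrt N)$. The remaining claims follow from Theorems 1 and 2. ∎

## Appendix E. Fourier Levels: Proof of Theorem 5

### E.1 Technical Lemmas

**Lemma 3 (Level filters).** Let $m\ge1$, $0<\delta\le1/2$ and $\ell'=\ln(2m/\delta)$. For each integer $0\le r\le m$, there is a real signed measure $\nu_r$ on $(-1,1)$ such that
$$\Big|\int\rho^kd\nu_r-\mathbf 1[k=r]\Big|\le\delta\quad\text{for all integers }k\ge0,\qquad\|\nu_r\|\le e^{\pi m/2+O(\sqrt{m\ell'}+\ell')}.$$

*Proof.* **Step 1: Continuation from the real line.** Let $0<\tau\le1/2$, $B>0$ and $\varphi(v)=e^{-v^2}\sin(Bv)/(\pi v)$. The function $F=\tanh^k$ is analytic and bounded by one on the strip $|\operatorname{Im}u|\le\pi/4$. For $|\operatorname{Im}u_0|\le\pi/4-\tau$, we claim that
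$$\Big|\int_{\mathbb R}F(u)\varphi(u-u_0)\,du-F(u_0)\Big|\le\frac7\tau e^{-B\tau},\qquad\int_{\mathbb R}|\varphi(u-u_0)|\,du\le2Be^{B(\pi/4-\tau)}.$$

For the first bound, write $v=u-u_0$, move the contour to $\operatorname{Im}u=-\pi/4$, and split the sine into exponentials. Move the term containing $e^{iBv}$ to $\operatorname{Im}u=\pi/4$. Its residue contributes $F(u_0)$. Each of the two remaining integrals is at most $e^{\pi^2/4}\sqrt\pi\,e^{-B\tau}/(2\pi\tau)$ in absolute value. The second bound follows from $|\sin(Bv)/v|\le Be^{B|\operatorname{Im}v|}$.

**Step 2: Extracting a coefficient.** Let $t=\tan(\pi/4-\tau)$. For $|z|=t$,
$$|\operatorname{Im}\operatorname{artanh}z|=\tfrac12\arctan\frac{2|\operatorname{Im}z|}{1-t^2}\le\frac\pi4-\tau.$$
Let $\nu_r$ be the image under $\tanh$ of the measure on $\mathbb R$ with density
$$\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}(te^{i\phi})^{-r}\varphi\big(u-\operatorname{artanh}(te^{i\phi})\big)\,d\phi.$$
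The average of $z^{k-r}$ over $|z|=t$ is $\mathbf 1[k=r]$. By Step 1, each moment therefore has error at most $7t^{-m}e^{-B\tau}/\tau$. Choose $B$ so that this equals $\delta$:
$$B=\tau^{-1}\big(m\ln(1/t)+\ln(7/(\tau\delta))\big).$$
Step 1 then gives $\|\nu_r\|\le Be^{\pi B/4}$. Finally, take $\tau=\frac12\min(1,\sqrt{\ell'/m})$. Since $\ln(1/t)=2\tau+O(\tau^3)$, we obtain $B=2m+O(\sqrt{m\ell'}+\ell')$. ∎

A filtered model can take very large values on rare inputs. We handle this by combining thresholding with multilevel Monte Carlo (Giles, 2008).

**Lemma 4 (Estimating a mean square).** Let $\omega$ be a random seed that we can sample, and suppose $\mathbb Ew(\omega)^2\le1$. Suppose that, given $\omega$, we can draw independent samples in $[-\Lambda,\Lambda]$ with mean $w(\omega)$, where $\Lambda\ge1$. For $0<\zeta\le1$, we can estimate $\mathbb Ew^2$ with root mean squared error at most $\zeta$ from $O(\Lambda^2\zeta^{-2}\log^3(2\Lambda/\zeta))$ samples.

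*Proof.* Put $t_j=2^{-j}\Lambda$, $J=\lceil\log_2(4\Lambda/\zeta)\rceil$ and $\beta=t_J^2/\Lambda^4$. For $0\le j\le J$, let $\bar w_j$ be the average of $\lceil8\cdot4^j\ln(2/\beta)\rceil$ samples, and let $Y_j=\bar w_j^2\,\mathbf 1[|\bar w_j|\ge t_j]$.

By Hoeffding's inequality, $|\bar w_j-w|\le t_j/2$ except with probability $\beta$. On this event, $|\bar w_j|\ge t_j$ implies $|w|\ge t_j/2$, and $|\bar w_j|<t_j$ implies $|w|\le3t_j/2$. In both cases $|Y_j-w^2|\le\frac32t_j|w|$. Since always $|Y_j-w^2|\le\Lambda^2$,
$$\mathbb E(Y_j-w^2)^2\le\tfrac94t_j^2+\beta\Lambda^4\le4t_j^2.$$
The bound $4t_j^2$ also holds for $j=-1$ with $Y_{-1}=0$, because $\mathbb Ew^4\le\Lambda^2$. Hence $Y_j-Y_{j-1}$, computed with a common seed, has second moment at most $36t_j^2$.

For each $0\le j\le J$, average $\lceil72(J+1)t_j^2/\zeta^2\rceil$ independent copies of this difference, and add the averages. The sum has variance at most $\zeta^2/2$ and bias at most $2t_J\le\zeta/2$. Each level uses $O(J\Lambda^2\zeta^{-2}\ln(2/\beta))$ samples. ∎

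### E.2 Upper Bound

Write the characteristic function as $g(|S|)$, so that $g(k)=0$ for $k>d$. Apply Lemma 3 with
$$m=\big\lceil d/2+\sqrt{d\ln(8/\epsilon)}\big\rceil,\qquad\delta=\frac\epsilon{12(m+1)^2}.$$
Put $p_r(k)=\int\rho^kd\nu_r$ and $\Lambda=\max(1,\max_r\|\nu_r\|)$.

**Step 1: Two batches.** The seed is a uniform set $I\subseteq[n]$ and a uniform input $x$. Define
$$u_r=\sum_Sp_r(|S\cap I|)\hat h(S)\chi_S(x),\qquad v_r=\sum_Sp_r(|S\setminus I|)\hat h(S)\chi_S(x).$$
Both have second moment at most $4$, by Parseval's identity.

One query gives an unbiased sample of $u_r$ bounded by $\Lambda$. Draw $\rho$ from $|\nu_r|/\|\nu_r\|$, flip each coordinate of $x$ in $I$ with probability $(1-\rho)/2$, and query the result. Multiply the answer by $\|\nu_r\|$ and by the sign of $\nu_r$ at $\rho$. The same procedure on the complement of $I$ samples $v_r$.

**Step 2: Bias.** We have $\sum_{r,r'=0}^mg(r+r')\,\mathbb E[u_rv_{r'}]=\mu_{\tilde g}(h)$, where
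$$\tilde g(S)=\mathbb E_I\sum_{r,r'=0}^mg(r+r')\,p_r(|S\cap I|)\,p_{r'}(|S\setminus I|).$$
Replacing each $p_r(k)$ by $\mathbf 1[k=r]$ changes this by at most $3\delta(m+1)^2=\epsilon/4$. The result is $g(|S|)\,\mathbb P(|S\cap I|\le m,\ |S\setminus I|\le m)$. It is zero if $|S|>d$. Otherwise it is within $\epsilon/4$ of $g(|S|)$ by Hoeffding's inequality. Thus $|\mu_{\tilde g}-\mu_g|\le\epsilon/2$.

**Step 3: Cost.** With $w^\pm=(u_r\pm v_{r'})/4$, we have $\mathbb E(w^\pm)^2\le1$ and
$$\mathbb E[u_rv_{r'}]=4\big(\mathbb E(w^+)^2-\mathbb E(w^-)^2\big).$$
Apply Lemma 4 to each term with $\zeta=\epsilon/(32(m+1)^2)$. The total root mean squared error is at most $\epsilon/4$, so the error exceeds $\epsilon/2$ with probability at most $1/4$. The number of queries is
$$\Lambda^2\,\mathrm{poly}(m/\epsilon)\le\exp\big(\tfrac\pi2d+O(\sqrt{d\ell}+\ell)\big).\qquad∎$$

### E.3 Lower Bound

Put $\alpha=200\epsilon\le1$ and fix $0<\beta<\cos\alpha$. Implicit constants may depend on $\alpha$ and $\beta$.

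**Step 1: A window.** Choose a smooth, even, real function $\varphi$ supported in $[-1/2,1/2]$ with $\int\varphi^2=1$ and $(\int\varphi)^2\ge0.9$. On the circle, let
$$w(\theta)=(\varphi*\varphi)\Big(\frac{\theta-\pi/2}\alpha\Big)=\sum_{k\in\mathbb Z}(-i)^kb_ke^{ik\theta}.$$
Then $b_k=b_{-k}\ge0$, $\sum_kb_k=1$ and $b_0\ge0.9\alpha/(2\pi)\ge\alpha/7$. Since $w(0)=0$ and opposite terms are conjugate,
$$\operatorname{Re}\sum_{k\le0}(-i)^kb_k=b_0/2.\tag{E.1}$$

**Step 2: A function that is small on the diameter.** On the unit disc, define
$$E(z)=(1-z^2)\exp\big(-2i\beta d\operatorname{artanh}z-\pi\beta d/2\big).$$
The exponential has modulus at most one, so $|E'|\le2+2d$. By Parseval's identity and Cauchy–Schwarz, the Taylor coefficients of $E$ have absolute sum $O(d)$. Moreover, $|E|\le e^{-\pi\beta d/2}$ on $[-1,1]$, and
$$E(e^{i\theta})=(1-e^{2i\theta})\,e^{i\beta d\ln\tan(\theta/2)}\qquad(0<\theta<\pi).$$

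**Step 3: Correcting the phase.** Let $H(\theta)=e^{id\theta}w(\theta)/E(e^{i\theta})$ on the support of $w$, and let $H=0$ elsewhere. It is smooth, and bounded uniformly in $d$. For $k\ge1$, its Fourier coefficient at $-k$ is
$$\frac1{2\pi}\int\frac{w(\theta)}{1-e^{2i\theta}}\,e^{i(d+k)\phi(\theta)}\,d\theta,\qquad\phi(\theta)=\theta-\frac{\beta d}{d+k}\ln\tan\frac\theta2.$$
On the support of $w$, we have $\phi'\ge1-\beta/\cos\alpha>0$, and each derivative of $\phi$ is bounded uniformly in $d$ and $k$. Four integrations by parts bound the coefficient by $O((d+k)^{-4})$.

Write $H=H_++H_-$, where $H_-$ contains the negative frequencies. The coefficients of $H_-$ have absolute sum $O(d^{-3})$. By the maximum principle, $H_+$ extends to an analytic function bounded by $O(1)$ on the disc.

Set $F=EH_+=\sum_{k\ge0}a_kz^k$. On the circle, $F=e^{id\theta}w-EH_-$. With $a_k=0$ for $k<0$, it follows that
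$$\max_{[-1,1]}|F|=O(e^{-\pi\beta d/2}),\qquad\sum_{k\in\mathbb Z}|a_k-(-i)^{k-d}b_{k-d}|=O(d^{-2}).$$
In particular, $\sum_k|a_k|\le1+o(1)$ and $\sum_{k>2d}|a_k|=o(1)$. Using (E.1), both $|a_d|$ and $|\sum_{k\le d}a_k|$ are at least $\alpha/14-o(1)$.

**Step 4: Transfer to the cube.** Let $n=d^3$, and let $S_k$ be the symmetric difference of $k$ independent uniform singletons of $[n]$. For a function $f$ on subsets, define $\mathcal L(f)=\sum_ka_k\,\mathbb Ef(S_k)$. Since $\mathbb E\chi_{S_k}(z)=(\frac1n\sum_iz_i)^k$,
$$|\mathcal L(f)|\le O(e^{-\pi\beta d/2})\,\|f\|_{\mathrm A},\qquad|\mathcal L(f)|\le(1+o(1))\,\|f\|_\infty.$$
For $k\le2d$, we have $|S_k|=k$ with probability at least $1-2/d$. So $|\mathcal L(g)|\ge\alpha/14-o(1)$ for either characteristic function $g$.

Now $\alpha/14>14\epsilon$. Applying $\mathcal L$ to $g=\tilde g+(g-\tilde g)$, where $\|\tilde g-g\|_\infty\le14\epsilon$, gives
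$$\|g\|_{\mathrm A,14\epsilon}=\Omega(e^{\pi\beta d/2}).$$
Proposition 2 and Theorem 2 yield $R_\epsilon(\mu_g)=\Omega(d^{-3/2}e^{\pi\beta d/2})$. For $n>d^3$, restrict to models that depend only on the first $d^3$ features. Since $\beta<\cos\alpha$ was arbitrary, this proves (b).

The final statement of the theorem follows from (a), from (b) applied with arbitrarily small fixed accuracies, and from the monotonicity of $R_\epsilon$ in $\epsilon$. ∎
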